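# The Stein phenomenon under divergence loss and under every concave loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X\sim N(\theta,\sigma_x^2I_p)$ with $p\ge3$. Ghosh, Mergel and Datta [J. Multivariate Anal. 99 (2008) 1941–1961] proved that Baranchik's estimators, and the normal predictive densities centered at them, dominate the usual rules under divergence loss. We enlarge both the class of estimators and the class of losses. For every positive superharmonic function $u$, the estimator $X+2\sigma_x^2\nabla\log u(X)$ is at least as good as $X$ under every nondecreasing concave function of squared error. No symmetry or smoothness of $u$ is needed, and the amount of shrinkage need not be reduced. For nonconstant $u$ the improvement is strict at every $\theta$ under all strictly concave losses, including the divergence losses for estimation and prediction. Concavity of the loss and superharmonicity of $u$ are both necessary if the conclusion is to hold for all variances. The proof rests on a sharp isoperimetric inequality for Gaussian perimeter with a second moment term.

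*AMS subject classifications:* 62C20; 62C15; 60E15; 49Q20

*Keywords:* Baranchik class; Concave loss; Divergence loss; Gaussian perimeter; Minimaxity; Superharmonic function

## 1. Introduction

Suppose $X\sim N(\theta,\sigma_x^2I_p)$, where $\sigma_x^2$ is known and $p\ge3$. Under squared error loss, $X$ is dominated by the estimator of James and Stein [17]. More generally, Baranchik [2] showed that it is dominated by
$$\Big(1-\frac{\tau(S)}S\Big)X,\qquad S=\|X\|^2/\sigma_x^2,\tag{1.1}$$
when $\tau$ is nondecreasing and $0<\tau<2(p-2)$. Stein [25] placed these results in a much larger class. He showed, under mild regularity conditions, that
$$\delta_u(X)=X+2\sigma_x^2\nabla\log u(X)\tag{1.2}$$
is minimax whenever $u$ is positive and superharmonic. A posterior mean has the form (1.2), with $u$ the square root of the marginal density. Stein's condition has therefore become the standard tool for proving minimaxity, particularly in the absence of spherical symmetry.

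It is natural to ask how much of this depends on the loss. The divergence loss of Amari [1] and Cressie and Read [8], applied to two normal densities with means $\theta$ and $a$, is
$$L_\beta(\theta,a)=\frac{1-\exp\{-\beta(1-\beta)\|a-\theta\|^2/(2\sigma_x^2)\}}{\beta(1-\beta)},\qquad 0<\beta<1.\tag{1.3}$$
It is a multiple of the Bhattacharyya–Hellinger loss at $\beta=1/2$, and tends to the Kullback–Leibler loss as $\beta\to0$. It belongs to the family
$$\rho(\|a-\theta\|^2),\qquad \rho:[0,\infty)\to[0,\infty)\text{ nondecreasing and concave}.\tag{1.4}$$
So do Euclidean distance, truncated squared error, and the total variation distance between the two densities.

Ghosh, Mergel and Datta [14, Theorems 5.1 and 5.2] proved that (1.1), with $\tau$ differentiable, dominates $X$ under (1.3) throughout Baranchik's range. They obtained the same result for prediction. Their argument is a Poisson series expansion of the risk, which needs spherical symmetry. By integration, their conclusion passes to mixtures of the losses $1-e^{-bt}$. Ghosh and Mergel [13] treated unknown variances, and Zinonos [28] obtained dominance of James–Stein and Baranchik-type estimators for a wide class of concave losses. For prediction, Maruyama, Matsuda and Ohnishi [22] studied a different, non-normal family of densities that includes the Bayes rule for the harmonic prior.

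For general losses (1.4), the usual method goes back to Brandwein and Strawderman [4,5], who bound $\rho$ by a tangent line. This reduces the permitted shrinkage. For $\sigma_x=1$, $p\ge4$ and concave $\tau$, the bound $2(p-2)$ becomes
$$\frac{2(p-2)}p\,\frac{E\rho'(W)}{E\{\rho'(W)/W\}},\qquad W\sim\chi^2_p;\tag{1.5}$$
see also [15]. For $\rho(t)=\min(t,c^2)$, this is less than $2c^2$. Better constants are available when $\rho'$ is completely monotone [18,21]. For the loss $1-e^{-bt}$ the method also covers nonspherical estimators, after their correction term is multiplied by a factor smaller than one [19]. At the other extreme, Hwang [16] considered dominance under all nondecreasing $\rho$ at once, and Brown and Hwang [6] showed that in the present model no estimator improves on $X$ in that sense.

This paper shows that Stein's whole class (1.2) remains at least as good as $X$ under the whole family (1.4). In other words, $\|\delta_u(X)-\theta\|^2$ is smaller than $\|X-\theta\|^2$ in the increasing concave order. The dominance theorems of [14] are special cases.

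Section 2 fixes notation and gives a weak form of Stein's differential inequality. Section 3 states the main results. Section 4 applies them to familiar estimators, and Section 5 shows that the hypotheses cannot be dropped. Section 6 concludes. The longer proofs are in the Appendix.

The estimator (1.2) is the gradient of a function, and we integrate Stein's inequality over the sublevel sets of that function. This is in the spirit of Talenti's comparison method [26]. It reduces the risk comparison to an isoperimetric inequality, Theorem 3.1. We prove that inequality by studying the minimizers of a perturbed Gaussian perimeter, as Barchiesi, Brancolini and Julin [3] did for a different perturbation. Like Chambers [7], we use spherical symmetrization to reach a differential equation for a generating curve. In the present problem the curvatures of this curve satisfy a linear system with nonnegative coefficients, which forces every boundary component to be a sphere.

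## 2. Some preliminary results

Throughout, $p\ge3$. Let $\mathcal U$ be the class of superharmonic functions $u:\mathbb R^p\to(0,\infty]$ that are not identically infinite. We write $R_\rho(\theta,\delta)=E_\theta\,\rho(\|\delta(X)-\theta\|^2)$. The open ball with center $z$ and radius $r$ is $B(z,r)$, and $B_r=B(0,r)$.

Let $\gamma$ be the $N(0,I_p)$ distribution and $\phi$ its density. For a measurable set $\Omega$, put
$$M(\Omega)=\int_\Omega\|x\|^2\,d\gamma,\qquad P(\Omega)=\int_{\partial^*\Omega}\phi\,d\mathcal H^{p-1}.$$
Here $\partial^*\Omega$ is the reduced boundary [20], which for smooth sets is the ordinary boundary. We set $P(\Omega)=\infty$ if $\Omega$ does not have locally finite perimeter. The divergence theorem for the field $x\phi(x)$ gives
$$cP(B_c)=p\gamma(B_c)-M(B_c).\tag{2.1}$$

In the prediction problem, $Y\sim N(\theta,\sigma_y^2I_p)$ is independent of $X$. By [14, Lemma 2.2], the divergence loss of the predictive density $N(a,vI_p)$ is
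$$\frac{1-Ae^{-b\|a-\theta\|^2}}{\beta(1-\beta)},\qquad A=\Big\{\frac{\sigma_y^{2\beta}v^{1-\beta}}{(1-\beta)v+\beta\sigma_y^2}\Big\}^{p/2},\quad b=\frac{\beta(1-\beta)}{2\{(1-\beta)v+\beta\sigma_y^2\}}.\tag{2.2}$$
Like (1.3), this is an increasing, strictly concave function of squared error.

The following lemma shows that (1.2) is defined almost everywhere for every $u\in\mathcal U$.

**Lemma 2.1.** *Let $u\in\mathcal U$ and $f=2\log u$. Then $f\in W^{1,2}_{\rm loc}$, and $f(x)\ge-C-2(p-2)\log(1+\|x\|)$ for some constant $C$. Moreover,*
$$\int\zeta\|\nabla f\|^2\,dx\le2\int\nabla f\cdot\nabla\zeta\,dx\tag{2.3}$$
*for every bounded, nonnegative $\zeta\in W^{1,2}$ with compact support.*

**Proof of Lemma 2.1.** The minimum $u_0$ of $u$ on the closed unit ball is positive. By the minimum principle, $u(x)\ge u_0\|x\|^{2-p}$ outside that ball. This gives the lower bound.

Radial mollification gives smooth, positive superharmonic functions $u_j\uparrow u$. Since $u$ is locally integrable, $f_j=2\log u_j$ converges to $f$ in $L^2_{\rm loc}$. We have
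$$2\Delta f_j+\|\nabla f_j\|^2=4\Delta u_j/u_j\le0,$$
so $f_j$ satisfies (2.3) by integration by parts.

Take $\zeta=\eta^2$ with $\eta\in C_c^\infty$. The Cauchy–Schwarz inequality gives $\int\eta^2\|\nabla f_j\|^2\le16\int\|\nabla\eta\|^2$. Hence $f\in W^{1,2}_{\rm loc}$ and $\nabla f_j\to\nabla f$ weakly in $L^2_{\rm loc}$. Under this convergence the right side of (2.3) is continuous and the left side is lower semicontinuous. $\square$

## 3. Dominance results for $p\ge3$

We begin with the geometric inequality.

**Theorem 3.1.** *Let $c>0$, and let $\Omega\subset\mathbb R^p$ be measurable with $\gamma(\Omega)=\gamma(B_c)$. Then*
$$cP(\Omega)+\tfrac12M(\Omega)\ge cP(B_c)+\tfrac12M(B_c).\tag{3.1}$$
*Equality holds only if $\Omega=B_c$ up to a null set.*

It yields the risk comparison under truncated squared error.

**Theorem 3.2.** *For every $u\in\mathcal U$, $\theta\in\mathbb R^p$ and $c>0$,*
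$$E_\theta\min\{\|\delta_u(X)-\theta\|^2,c^2\}\le E_\theta\min\{\|X-\theta\|^2,c^2\}.\tag{3.2}$$
*The inequality is strict unless $u$ is constant on $B(\theta,c)$.*

Both theorems are proved in the Appendix. The main result follows from them.

**Theorem 3.3.** *Let $u\in\mathcal U$, and let $\rho:[0,\infty)\to[0,\infty)$ be nondecreasing and concave. Then*
$$R_\rho(\theta,\delta_u)\le R_\rho(\theta,X)\quad\text{for all }\theta.\tag{3.3}$$
*If $u$ is nonconstant, the inequality is strict*

*(i) for some $\theta$, when $\rho$ is not affine on $(0,\infty)$;*

*(ii) for every $\theta$, when $\rho$ is strictly concave.*

**Proof of Theorem 3.3.** Write
$$\rho(t)=\rho(0)+a_01\{t>0\}+a_1t+\int_{(0,\infty)}\min(t,v)\,\Lambda(dv),$$
where $a_0,a_1\ge0$ and $\Lambda$ is the nonnegative measure $-\rho''$. The risk of $X$ is finite because $\rho$ grows at most linearly.

The comparison for the indicator term holds because $X\ne\theta$ almost surely. For the linear term, let $c\to\infty$ in (3.2). For the last term, integrate (3.2) with respect to $\Lambda$. This proves (3.3).

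If $u$ is nonconstant, there is a point $\theta$ with no neighborhood on which $u$ is constant. At that point (3.2) is strict for all $c$, and (i) follows from $\Lambda\ne0$. At an arbitrary $\theta$, (3.2) is strict for all large $c$. This gives (ii), since $\Lambda$ then has unbounded support. $\square$

Applying part (ii) to (1.3) and (2.2) gives the result for divergence loss.

**Corollary 3.4.** *Let $u\in\mathcal U$ be nonconstant and $0<\beta<1$. At every $\theta$, the estimator $\delta_u(X)$ has strictly smaller divergence risk than $X$. For all $\sigma_y^2>0$ and $v>0$, the predictive density $N(\delta_u(X),vI_p)$ has strictly smaller divergence risk than $N(X,vI_p)$ at every $\theta$.*

**Remark 1.** By [14, Theorems 3.1 and 3.2], $X$ is minimax under divergence loss, and so is $N(X,vI_p)$ when $v=(1-\beta)\sigma_x^2+\sigma_y^2$. The corresponding rules in Corollary 3.4 are therefore minimax, whatever the ratio $\sigma_x^2/\sigma_y^2$.

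## 4. Baranchik, Lindley and Bayes estimators

Let $Q$ be an orthogonal projection of rank $d\ge3$ and let $\mu\in\mathbb R^p$. Consider
$$\delta^\tau(X)=X-\frac{\tau(S)}S\,Q(X-\mu),\qquad S=\|Q(X-\mu)\|^2/\sigma_x^2.$$
The choice $Q=I_p$, $\mu=0$ gives (1.1). Other choices give Lindley's shrinkage toward the grand mean and shrinkage toward a regression surface.

**Theorem 4.1.** *Let $\tau:(0,\infty)\to[0,\infty)$ be not identically zero. Suppose that either*

*(i) $\tau$ is nondecreasing and $\tau\le2(d-2)$; or*

*(ii) $\tau$ is locally absolutely continuous and $4t\tau'(t)+\tau(t)\{2(d-2)-\tau(t)\}\ge0$ almost everywhere.*

*Then $\delta^\tau=\delta_u$ almost everywhere for a nonconstant $u\in\mathcal U$. Thus Theorem 3.3 and Corollary 3.4 apply to $\delta^\tau$.*

**Proof of Theorem 4.1.** Put $h(t)=\exp\{-\frac14\int_1^t\tau(v)v^{-1}dv\}$ and $u=h(S)$, using the limiting value when $S=0$. Differentiation gives $\delta_u=\delta^\tau$. As a function of $w=t^{1-d/2}$, $h$ has derivative
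$$\frac{t^{d/2-1}h(t)\tau(t)}{2(d-2)}\ge0.$$
The logarithmic derivative of $t^{d/2-1}h(t)$ is $\{2(d-2)-\tau(t)\}/(4t)$. Under either hypothesis, the displayed expression is therefore nondecreasing in $t$, and so nonincreasing in $w$. Thus $u$ is a nondecreasing concave function of the superharmonic function $S^{1-d/2}$, and hence is superharmonic. $\square$

**Remark 2.** Part (i) contains the dominance results of [14, Sections 5 and 6]. It also replaces (1.5) by $2(p-2)$ for every concave loss, and it includes $p=3$. Condition (ii) is the inequality of Efron and Morris [10] and allows nonmonotone $\tau$.

**Remark 3.** If $m$ is superharmonic, so is $\sqrt m$. Theorem 3.3 therefore also covers the following rules, which need not be spherically symmetric.

- Posterior means whose marginal density has a superharmonic square root. These include the posterior means for all superharmonic priors, and the proper Bayes minimax estimators of [11].
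- George's multiple shrinkage estimators [12], for which $u^2$ is a mixture of superharmonic functions with different targets.
- The Efron–Morris estimator $X\{I_k-(n-k-1)\sigma_x^2(X^TX)^{-1}\}$ of an $n\times k$ mean matrix, $n\ge k+2$ [9]. Here $u^2=\det(X^TX)^{-(n-k-1)/2}$, which is superharmonic [23].

## 5. Necessity results

The first result shows that the class of losses in Theorem 3.3 is exact, within a mild growth restriction.

**Theorem 5.1.** *(i) Let $\rho:[0,\infty)\to[0,\infty)$ be nondecreasing with at most polynomial growth. Then (3.3) holds for all $u\in\mathcal U$ and all $\sigma_x>0$ if and only if $\rho$ is concave.*

*(ii) Let $\beta\notin[0,1]$ and $\beta(\beta-1)<1$, so that $X$ has finite risk under the loss given by the formula in (1.3). For every $\sigma_x$ there is $u\in\mathcal U$ such that $\delta_u$ has larger risk than $X$ at $\theta=0$.*

The second result concerns the estimators. Under squared error with $\sigma_x=1$, the inequality $2\operatorname{div}g+\|g\|^2\le0$ makes $X+g(X)$ minimax whether or not $g$ is a gradient. Under divergence loss the gradient form matters.

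**Theorem 5.2.** *Consider the loss (1.3) with any fixed $0<\beta<1$.*

*(i) If $u$ is positive and $C^2$ near $\theta$ and $\Delta u(\theta)>0$, then $\delta_u$ has larger risk than $X$ at $\theta$ for all sufficiently small $\sigma_x$.*

*(ii) Let $\sigma_x=1$. There is a smooth bounded field $g$, with $2\operatorname{div}g+\|g\|^2<0$ everywhere, such that $X+g(X)$ has larger risk than $X$ at $\theta=0$.*

The proofs are in the Appendix.

**Remark 4.** By Corollary 3.4 and Theorem 5.2(i), a positive $C^2$ function $u$ makes $\delta_u$ minimax under (1.3) for all $\sigma_x$ if and only if it is superharmonic. Applying Theorem 5.2(i) to $u=\|x\|^{-a/2}$ with $a>2(p-2)$ shows that the constant $2(p-2)$ cannot be increased.

## 6. Summary and conclusion

The robustness to the loss that was found in [14] for the Baranchik class holds for every estimator satisfying Stein's superharmonic condition. Among nondecreasing functions of squared error with polynomial growth, it holds for all variances exactly when the loss is concave. The same estimators give minimax normal predictive densities under divergence loss.

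Two questions are not addressed here. One is whether Theorem 3.3 has a counterpart with estimated variance. The other is admissibility: the posterior means of Remark 3 are Bayes rules for squared error, but in general not for the other losses in (1.4).

## Appendix

**Proof of Theorem 3.1.** We minimize $\mathcal F=cP+\frac12M$ among sets of Gaussian measure $\gamma(B_c)$, and show that $B_c$ is the only minimizer. Two published results are used.

**(S)** *Spherical symmetrization* [24, Theorem 6.2]. Replace the intersection of a set with each sphere $\partial B_r$ by the cap of equal area centered at $re_1$. For a radial density, this preserves weighted volume and does not increase weighted perimeter.

**(R)** *Regularity of almost minimizers* [27]; see also [20, Part III]. Let $\operatorname{Per}$ denote Euclidean perimeter. Suppose that, for small $r$ and locally uniformly in $x$,
$$\operatorname{Per}(\Omega;B(x,r))\le\operatorname{Per}(\Omega';B(x,r))+Cr^p\quad\text{whenever }\Omega\triangle\Omega'\Subset B(x,r).\tag{A.1}$$
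After a change of $\Omega$ on a null set, $\partial^*\Omega$ is a $C^{1,\alpha}$ hypersurface that is open and dense in $\partial\Omega$. The singular set $\partial\Omega\setminus\partial^*\Omega$ has Hausdorff dimension at most $p-8$, and is empty if $p<8$. At each boundary point, a sequence of blow-ups converges to a perimeter-minimizing cone. The point is regular if this cone is a half-space.

*Step 1: a symmetric minimizer.* A minimizing sequence has locally bounded perimeter, so a subsequence of its indicator functions converges almost everywhere. Under this convergence $\gamma$ and $M$ are continuous and $P$ is lower semicontinuous. Hence a minimizer exists.

Let $\Omega$ be the spherical symmetrization of an arbitrary minimizer. Symmetrization preserves $M$, so by (S) the set $\Omega$ is also a minimizer. It suffices to prove $\Omega=B_c$, since a set whose symmetrization is $B_c$ equals $B_c$ up to a null set.

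*Step 2: smoothness.* Choose two balls at positive distance from each other, both meeting $\partial^*\Omega$. In each, choose a smooth compactly supported field with nonzero Gaussian flux through $\partial^*\Omega$. The flow of either field changes $\gamma(\Omega)$ by any prescribed small amount $v$, while changing $\mathcal F$ by $O(|v|)$.

A small ball $B(x,r)$ misses one of these two balls. We can therefore restore the measure of any $\Omega'$ as in (A.1), and minimality gives $P(\Omega)\le P(\Omega')+Cr^p$. Taking $\Omega'=\Omega\cup B(x,r')$ with $r'\uparrow r$ shows that $\operatorname{Per}(\Omega;B(x,r))=O(r^{p-1})$. Since $\phi=\phi(x)\{1+O(r)\}$ on $B(x,r)$, (A.1) follows.

The set $\Omega$ is invariant under rotations about the $e_1$-axis. A singular point off the axis would generate a singular set of dimension $p-2$, contrary to (R).

At a boundary point on the axis, the limiting cone is also rotationally invariant. By the same dimension argument, its boundary is smooth off the axis. There it is a union of circular cones with zero mean curvature. A circular cone of half-angle $\omega$ has mean curvature $\pm(p-2)\cot\omega$ at unit distance from its vertex. Thus $\omega=\pi/2$, and the limiting cone is a half-space. So $\partial\Omega$ has no singular points.

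Let $\nu$ be the outer unit normal and $H$ the sum of the principal curvatures. The first variation shows that $c(H-x\cdot\nu)+\frac12\|x\|^2$ equals one constant on all of $\partial\Omega$, in the weak sense. By elliptic regularity, $\partial\Omega$ is smooth. Completing the square, we obtain a constant $\lambda$ such that
$$cH-(p-1)+\tfrac12\|x-c\nu\|^2=\lambda\quad\text{on }\partial\Omega.\tag{A.2}$$

*Step 3: every boundary component is a sphere.* Let $y$ denote distance from the axis. A component $\Sigma$ of $\partial\Omega$ is generated by a curve $x(s)=(x_1(s),y(s))$, parametrized by arclength.

The indicator of $\Omega$ is nonincreasing in the polar angle $\vartheta$ measured from $e_1$. Hence
$$\nu\cdot e_\vartheta\ge0,\tag{A.3}$$
where $e_\vartheta$ is the unit vector in the direction of increasing $\vartheta$. Along the curve, $x\cdot x'=\pm\|x\|\,\nu\cdot e_\vartheta$ with a fixed sign. We may therefore orient it so that
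$$q=x\cdot x'\ge0.$$

The curve is not a closed loop in $\{y>0\}$, since $\|x\|$ would be constant on such a loop. It has finite length in bounded sets, and it stays bounded when followed backward. So it starts on the axis, say at $s=0$, and smoothness of $\Sigma$ gives $y'(0)=1$. Either it returns to the axis at a finite $s^*$, or $s^*=\infty$ and $\|x(s)\|\to\infty$.

The principal curvatures are $\kappa_1$, defined by $\nu'=\kappa_1x'$, and $\kappa_2=\nu_y/y$, which has multiplicity $p-2$. They agree on the axis. Put
$$k_i=c\kappa_i-1,\qquad w=k_1+(p-2)k_2,\qquad D=y^{p-1}(k_1-k_2),\qquad z=x-c\nu.$$
Then $z'=-k_1x'$. The second coordinate of this identity is $(yk_2)'=k_1y'$. Equation (A.2) reads $w+\frac12\|z\|^2=\lambda$, and differentiating it gives $w'=qk_1$. Now differentiate $D=y^{p-1}w-(p-1)y^{p-2}(yk_2)$. The terms containing $y'$ cancel, and we obtain
$$w'=qk_1,\qquad D'=y^{p-1}qk_1,\qquad (p-1)k_1=w+(p-2)\frac D{y^{p-1}},\qquad D(0)=0.\tag{A.4}$$

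Suppose first that $w(0)=0$. On an initial interval where $y$ is increasing, both $|w(s)|$ and $|D(s)|/y(s)^{p-1}$ are at most $\int_0^sq|k_1|$. Hence $|k_1(s)|\le\int_0^sq|k_1|$, and Gronwall's inequality gives $w=D=0$ on that interval. On $(0,s^*)$, (A.4) is a linear system for $(w,D)$ with continuous coefficients. Therefore $w$, $D$ and $k_1$ vanish throughout, and $z$ is constant. Thus $\Sigma=\partial B(z,c)$, with $\nu=(x-z)/c$ and $\|z\|^2=2\lambda$.

Suppose next that $w(0)\ne0$, and let $\iota$ be its sign. Then $\iota k_1(0)>0$. As long as $\iota k_1>0$, both $\iota w$ and $\iota D$ are nondecreasing, and so
$$(p-1)\iota k_1\ge\iota w\ge|w(0)|.$$
By continuity these inequalities hold on all of $[0,s^*)$. Consequently $|w|'\ge q|w|/(p-1)$, which integrates to
$$|w(s)|\ge|w(0)|\exp\Big\{\frac{\|x(s)\|^2-\|x(0)\|^2}{2(p-1)}\Big\}.$$
But (A.2) gives $|w|\le|\lambda|+\frac12(\|x\|+c)^2$. The curve is therefore bounded, and it returns to the axis. Then
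$$0=D(s^*)=\int_0^{s^*}y^{p-1}qk_1\,ds.$$
Since $k_1$ has a strict sign, $q\equiv0$. In this case $\Sigma$ is a sphere centered at the origin.

*Step 4: centered spheres.* Suppose $\partial B_r$ is a component of $\partial\Omega$. It lies at positive distance from the other components. For small $t$, we may replace it by $\partial B(te_1,r_t)$, where $r_t$ is chosen so that $\gamma(B(te_1,r_t))=\gamma(B_r)$. This preserves $\gamma(\Omega)$.

Put $\varepsilon=t^2/(2p)$ and $A(r)=P(B_r)$. For a smooth radial function $h$,
$$\int_{B(te_1,r)}h\,dx=\int_{B_r}h\,dx+\varepsilon\int_{B_r}\Delta h\,dx+O(\varepsilon^2).$$
Apply this to $\phi$ and to $\|x\|^2\phi$, and differentiate the first result in $r$ to obtain the perimeter. Up to $O(\varepsilon^2)$,
$$\begin{aligned}\gamma(B(te_1,r))&=\gamma(B_r)-\varepsilon rA,\\ P(B(te_1,r))&=A-\varepsilon(rA)',\\ M(B(te_1,r))&=M(B_r)+\varepsilon(2r-r^3)A.\end{aligned}$$
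Hence $r_t=r(1+\varepsilon)+O(\varepsilon^2)$. To first order in $\varepsilon$, the perimeter of the ball changes by $-\varepsilon A$ and its second moment by $2\varepsilon rA$. Thus $\mathcal F(\Omega)$ changes by
$$\varepsilon A(\pm r-c)+O(\varepsilon^2),$$
with the plus sign if $\Omega$ lies on the inner side of $\partial B_r$, and the minus sign otherwise. By minimality, $\Omega$ lies on the inner side and $r\ge c$.

*Step 5: conclusion.* The boundary of $\Omega$ is a locally finite union of disjoint spheres, each with $\Omega$ on its inner side. They cannot be nested. Indeed, the connected region between a sphere and the outermost spheres inside it would lie in $\Omega$, and also on the outer side of those spheres. So $\Omega$ is a union of disjoint balls.

If one of the balls is centered at the origin, its radius is at least $c$, and the measure constraint forces $\Omega=B_c$. Otherwise every ball has radius $c$ and a center $z\ne0$ on the axis with $\|z\|^2=2\lambda$. By (A.3) each center lies on the positive half-axis, so there is only one ball. Then $\gamma(\Omega)=\gamma(B(z,c))<\gamma(B_c)$, a contradiction. $\square$

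**Proof of Theorem 3.2.** Replacing $u$ by $u(\theta+\sigma_x\,\cdot)$ and $c$ by $c/\sigma_x$, we may take $\theta=0$ and $\sigma_x=1$. Put
$$\psi(x)=\tfrac12\|x\|^2+2\log u(x),\qquad\delta=\nabla\psi=\delta_u,\qquad\Omega_t=\{\psi<t\}.$$
By Lemma 2.1, each $\Omega_t$ is bounded, and it is empty when $t$ is sufficiently negative. Since $\psi$ is a Sobolev function, $\delta=0$ almost everywhere on each level set $\{\psi=t\}$. Define $\alpha$, $r$, $G$ and $J$ by
$$\alpha(t)=\gamma(\Omega_t)=\gamma(B_{r(t)}),\qquad G(t)=\int_{\Omega_t}\|\delta\|^2d\gamma,\qquad J(t)=M(B_{r(t)}).$$
These functions are finite, nondecreasing and left-continuous. The derivative of $M(B_r)$ with respect to $\gamma(B_r)$ is $r^2$, so $J'=r^2\alpha'$ almost everywhere. We first show that $G\le J$.

For $s<t$, apply (2.3) to $\zeta=\phi\int_s^t1_{\Omega_v}\,dv=\phi\min\{(t-\psi)_+,t-s\}$. We have
$$\nabla f=\delta-x,\qquad\nabla\zeta=-x\zeta-\phi\,\delta\,1_{\Omega_t\setminus\Omega_s},\qquad\int x\cdot\nabla\zeta\,dx=-p\int\zeta\,dx.$$
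The terms in $x\cdot\delta$ cancel, leaving
$$2\{G(t)-G(s)\}\le\int\zeta\,(2p-\|x\|^2-\|\delta\|^2)\,dx=\int_s^t\{2p\alpha(v)-M(\Omega_v)-G(v)\}\,dv.\tag{A.5}$$
In particular, $G$ is Lipschitz.

The coarea formula and the Cauchy–Schwarz inequality give
$$\int_s^tP(\Omega_v)\,dv=\int_{\Omega_t\setminus\Omega_s}\|\delta\|\,d\gamma\le\{G(t)-G(s)\}^{1/2}\{\alpha(t)-\alpha(s)\}^{1/2}.$$
Hence $P(\Omega_t)\le(G'\alpha')^{1/2}$ for almost every $t$, and
$$2rP(\Omega_t)\le G'+r^2\alpha'=G'+J'.\tag{A.6}$$
Now use, in turn, (A.5), Theorem 3.1 together with (2.1), and (A.6). For almost every $t$,
$$2G'+G\;\le\;2p\alpha-M(\Omega_t)\;\le\;2rP(\Omega_t)+J\;\le\;G'+J'+J.\tag{A.7}$$
The middle inequality is trivial when $\alpha(t)=0$.

By (A.7), $e^t(J-G)$ has a nonnegative derivative almost everywhere. Since $e^tJ$ is nondecreasing and $e^tG$ is locally absolutely continuous, $e^t(J-G)$ is nondecreasing. It vanishes for sufficiently negative $t$. Therefore $G\le J$.

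Let $t_c=\sup\{t:r(t)\le c\}$, which is finite because $\alpha(t)\to1$ as $t\to\infty$. Then $r(t_c)\le c$ and $\gamma\{\psi\le t_c\}\ge\gamma(B_c)$. Restricting the expectation to $\{\psi\le t_c\}$ gives
$$\begin{aligned}E(c^2-\|\delta\|^2)_+&\ge c^2\gamma\{\psi\le t_c\}-G(t_c)\\&\ge c^2\gamma(B_c)-J(t_c)\\&\ge c^2\gamma(B_c)-M(B_c)=E(c^2-\|X\|^2)_+.\end{aligned}$$
This is (3.2).

Suppose equality holds. Then $r(t_c)=c$ and $G(t_c)=J(t_c)$. By the monotonicity of $e^t(J-G)$, we have $G=J$ on $(-\infty,t_c]$. Hence $r$ is continuous there and takes every value in $[0,c]$.

The two ends of (A.7) now agree for almost every $t\le t_c$. The equality case of Theorem 3.1 gives $\Omega_t=B_{r(t)}$ up to null sets for those $t$, and then for all $t\le t_c$ by left-continuity. So on $B_c$, $\psi$ agrees almost everywhere with a nondecreasing function of $\|x\|$. There $\delta(x)=h(\|x\|)x/\|x\|$ for some $h\ge0$.

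The identity $G=J$ says that $\int_{B_r}h(\|x\|)^2d\gamma=\int_{B_r}\|x\|^2d\gamma$ for all $r\le c$. Thus $\delta(x)=x$ almost everywhere on $B_c$, and $u$ is almost everywhere constant there. A superharmonic function is the pointwise limit of its averages over small balls, so $u$ is constant on $B_c$. $\square$

**Proof of Theorem 5.1.** Sufficiency in (i) is Theorem 3.3. For the other assertions, take $\sigma_x=1$ and $\theta=0$.

Fix an integer $k\ge2$, and let $h(x)=\operatorname{Re}(x_1+ix_2)^k$. For small $\varepsilon>0$, put $\ell=(2\varepsilon)^{-1/k}$ and
$$u_\varepsilon(x)=\begin{cases}\min\{1+\varepsilon h(x),\ \ell/(4\|x\|)\},&\|x\|<\ell,\\ \ell/(4\|x\|),&\|x\|\ge\ell.\end{cases}$$
Since $|\varepsilon h|\le1/2$ on $B_\ell$, this function equals $1+\varepsilon h$ on $B_{\ell/6}$ and equals $\ell/(4\|x\|)$ outside $B_{\ell/2}$. As $h$ is harmonic and $1/\|x\|$ is superharmonic, $u_\varepsilon\in\mathcal U$.

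Almost everywhere, $g=2\nabla\log u_\varepsilon$ satisfies both $\|g\|\le C\varepsilon\|x\|^{k-1}$ and $\|g\|\le C\ell^{-2}\|x\|$. Write $T=\|x\|^2$ and $\|x+g\|^2=T(1+\xi)$. Then $|\xi|\le C\varepsilon\|x\|^{k-2}$, and $\xi\to0$ uniformly as $\varepsilon\to0$. Moreover,
$$T\xi=4k\varepsilon h+4\varepsilon^2(\|\nabla h\|^2-kh^2)+O\{\varepsilon^3T(1+\|x\|)^{3k}\}.$$
On $B_{\ell/6}$ this follows by expansion, using $x\cdot\nabla h=kh$. Outside $B_{\ell/6}$, the quantity $\varepsilon\|x\|^k$ is bounded below, so the remainder dominates every other term.

Assume for now that $\rho$ is smooth on $(0,\infty)$, with $|t^j\rho^{(j)}(t)|\le Ce^{at}$ for $0\le j\le3$ and some $a<1/2$. Since $h$ has mean zero on spheres, Taylor's formula gives
$$R_\rho(0,\delta_{u_\varepsilon})-R_\rho(0,X)=4\varepsilon^2E\{\rho'(T)(\|\nabla h\|^2-kh^2)+2k^2\rho''(T)h^2\}+O(\varepsilon^3).$$
The spherical mean of $h^2$ is $A_kT^k$ for some $A_k>0$. That of $\|\nabla h\|^2=\frac12\Delta h^2$ is $A_kk(2k+p-2)T^{k-1}$. With $\omega(t)=t^{k+p/2-1}e^{-t/2}$, the last expectation is therefore a positive multiple of
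$$\int_0^\infty(2k\rho'\omega'+2k^2\rho''\omega)\,dt=2k(k-1)\int_0^\infty\rho''\omega\,dt.$$
So, for some $C_k>0$,
$$R_\rho(0,\delta_{u_\varepsilon})-R_\rho(0,X)=C_k\varepsilon^2E\rho''(\chi^2_{p+2k})+O(\varepsilon^3).\tag{A.8}$$

In (ii), $\rho(t)=(e^{bt}-1)/(2b)$ with $b=\beta(\beta-1)/2\in(0,1/2)$. Thus (A.8) applies and is positive for small $\varepsilon$. Rescaling gives (ii) for every $\sigma_x$.

In (i), rescaling shows that (3.3) holds at $\sigma_x=1$ for every loss $\rho(\lambda\,\cdot)$, $\lambda>0$. Let $\eta$ be a smooth probability density that is symmetric about $1$ and supported in $(1/2,3/2)$. Put $\tilde\rho(t)=\int\rho(vt)\eta(v)\,dv$. Then (3.3) holds for every $\tilde\rho(\lambda\,\cdot)$, and each $t^j\tilde\rho^{(j)}(t)$ is bounded by a polynomial. By (A.8),
$$E\tilde\rho''(\lambda\chi^2_{p+2k})\le0\quad\text{for all }\lambda>0,\ k\ge2.$$
Take $\lambda=t/(p+2k)$ and let $k\to\infty$. We have $\chi_n^2/n\to1$ in probability, and each of its positive and negative moments is bounded for large $n$. Hence $\tilde\rho''(t)\le0$.

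Letting $\eta$ concentrate at $1$ shows that $\{\rho(t-)+\rho(t+)\}/2$ is concave on $(0,\infty)$. This function is then continuous, so it equals $\rho$ there. Since $\rho(0)\le\rho(0+)$, $\rho$ is concave on $[0,\infty)$. $\square$

**Proof of Theorem 5.2.** Put $b=\beta(1-\beta)/2$ and $K(z)=e^{-b\|z\|^2}$. The loss is $\{1-K((a-\theta)/\sigma_x)\}/(2b)$.

(i) Let $g=2\nabla\log u$ and $Z\sim N(0,I_p)$. The function $K$ and its derivatives are bounded, and $\theta+\sigma_xZ$ leaves any fixed neighborhood of $\theta$ with probability $o(\sigma_x^2)$. Taylor's formula, rotational symmetry and Stein's identity give
$$EK\{Z+\sigma_xg(\theta+\sigma_xZ)\}-EK(Z)=\frac{\sigma_x^2}{2p}\,E\{\Delta K(Z)\}\,(2\operatorname{div}g+\|g\|^2)(\theta)+o(\sigma_x^2).$$
Here $E\Delta K(Z)=-2bE\{\|Z\|^2K(Z)\}<0$, while $2\operatorname{div}g+\|g\|^2=4\Delta u/u$ is positive at $\theta$. The difference is therefore negative for small $\sigma_x$, so $\delta_u$ has the larger risk.

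(ii) Let $V(x)=\chi(\|x\|)(-x_2,x_1,0,\dots,0)$, where $\chi\in C_c^\infty(0,\infty)$ is not identically zero. Then $\operatorname{div}V=0$ and $x\cdot V=0$. Put $\omega(x)=(1+\|x\|^2)^{1-p}$, which is integrable.

Let $W_1$ be the gradient of the Newtonian potential for which $\operatorname{div}W_1=-\frac12\|V\|^2$. Let $W_2(x)=-x\int_0^1\omega(tx)t^{p-1}dt$, so that $\operatorname{div}W_2=-\omega$. Both fields are smooth and bounded in norm by $C\omega^{1/2}$. For $\eta>0$, set $W=W_1+\eta W_2$ and $g=\varepsilon V+\varepsilon^2W$. Then
$$2\operatorname{div}g+\|g\|^2=-2\varepsilon^2\eta\omega+2\varepsilon^3V\cdot W+\varepsilon^4\|W\|^2,$$
which is negative everywhere once $\varepsilon$ is small.

Uniformly in $x$, we have $\|x+g\|^2=\|x\|^2+\varepsilon^2(\|V\|^2+2x\cdot W)+O(\varepsilon^3)$, and $x\cdot W$ is bounded. Let $E^*$ denote expectation under $N(0,vI_p)$, where $v=(1+2b)^{-1}<1$. Up to $O(\varepsilon^3)$, the risk of $X+g(X)$ at $\theta=0$ exceeds that of $X$ by
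$$\tfrac12\varepsilon^2v^{p/2}E^*(\|V\|^2+2X\cdot W)=\tfrac12\varepsilon^2v^{p/2}\{(1-v)E^*\|V\|^2-2v\eta E^*\omega\},$$
where the equality is Stein's identity. Choose $\eta$ small enough that the expression in braces is positive, and then choose $\varepsilon$ small. $\square$
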